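# Minimax rates in the source problem for convex Hamilton–Jacobi equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz viscosity solution of $F(Du)=\Theta$ with unknown boundary data is observed on a cube in $R^d$, $d\ge2$, in a Gaussian white noise of intensity $\varepsilon$. The function $F$ is smooth and convex, with positively curved level surfaces. When $F$ is quadratic, as for the eikonal equation, or when $d\le10$, the minimax rate for a constant source is shown to be $\varepsilon^{\kappa+o(1)}$, where

$$\kappa=\frac{4(2d+7)}{(d+3)(d+8)}<1 .$$

For a source of Hölder smoothness $\beta$ and the uniform norm on the whole cube, the exponent is $(\kappa^{-1}+(d+2)/(2\beta))^{-1}$. The lower bounds hold for every such $F$ in every dimension $d\ge2$. In particular, even one unknown constant cannot be estimated at the parametric rate.

*Mathematics Subject Classification:* 62G05, 62C20, 35R30, 35F21

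## 1. Introduction

To recover the source of a differential equation from its solution, one has to differentiate the data, and this is unstable. Chow, Ibragimov and Khasminskii [4] treated the problem statistically for linear equations. The solution is observed in a white noise of intensity $\varepsilon$, and the estimator uses no side conditions. For a first order operator in $R^d$ and a source of smoothness $\beta$, their optimal pointwise rate has the exponent

$$\Big(1+\frac{d+2}{2\beta}\Big)^{-1}, \tag{1.1}$$

which tends to the parametric value $1$ as $\beta\to\infty$. They remarked that for a nonlinear operator the smoothness of the solution becomes decisive, and they left that case aside.

For a nonlinear first order equation, smoothness cannot simply be assumed, because the equation creates singularities. As an example, the first arrival time $u$ of a front moving with speed $\Theta^{-1/2}$ is a viscosity solution of the eikonal equation

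$$|Du|^2=\Theta . \tag{1.2}$$

Its gradient jumps wherever two parts of the front meet. Reading the speed from a noisy map of arrival times is the basis of eikonal tomography in seismology [9]. This paper determines how accurately that can be done in the white noise model, for (1.2) and for a general class of convex equations $F(Du)=\Theta$.

Earlier statistical work concerns different situations. Parameters of ordinary differential equations can be estimated at the parametric rate by smoothing the solution and matching the equation [8]. Related methods for partial differential equations appear in [17], and consistency of weak-form methods for piecewise smooth solutions is proved in [11]. There are also results for elliptic equations with known boundary data [13], for regression under linear differential constraints [5], and for boundary travel times of simple metrics [15]. We know of no earlier minimax rate for the source of a Hamilton–Jacobi equation over its viscosity solutions.

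The exponent $\kappa$ comes from two scales. A wrinkle of the front of width $\delta$ and height $\delta^2$ can travel a unit distance. It is at the noise level when $\delta^{d+3}=\varepsilon^2$, so the directions of the rays can be learned only up to $\delta$. The domain thus splits into $N=\delta^{1-d}$ tubes, each of which rescales to a problem with unit noise. In each tube one must estimate a quadratic functional of the gradient. At resolution $\tau$ this can be done with bias about $\tau^2$ and variance $\tau^{-d-4}$. Averaging over the tubes leads to $\tau^{d+8}=1/N$ and to the error $\delta^2\tau^2=\varepsilon^\kappa$.

Two ingredients turn this calculation into a proof.

* Shocks give ordinary smoothing a bias of order $\tau$, and small shocks cannot be located. We prove a multidimensional interaction estimate, in the spirit of Glimm's one-dimensional estimates [6], which allows this bias to be cancelled without finding the shocks.
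* The lower bound needs random exact solutions with different sources and almost equal means. We construct them as minima of Poisson families of smooth solutions. Such minima are familiar from max-stable processes [7] and Burgers turbulence [12]. Here they turn the matching of means into a linear problem.

The use of quadratic statistics and the comparison of two mixtures follow the theory of nonlinear functionals [2], [14].

The problem and its conditions are stated in section two. Section three contains the analytic lemmas. The upper bounds, for quadratic $F$ or $d\le10$, are proved in section four as Theorem 4.1. The lower bounds are proved in section five as Theorem 5.1 and are followed by examples. Section six lists what remains open.

## 2. Statement of problem

Let $Q=(0,1)^d$, $d\ge2$, and $m=d-1$. Let $u$ be a viscosity solution of

$$F(Du)=\Theta(z),\quad z\in Q,\qquad |Du|\le M, \tag{2.1}$$

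where $F$ and $M$ are known and $\Theta$ takes values in a known compact interval $J$. The statistician observes

$$V_\varepsilon(dz)=u(z)\,dz+\varepsilon W(dz), \tag{2.2}$$

with $W$ a Gaussian white noise on $Q$. The following is assumed throughout.

**Condition A.** The function $F\in C^\infty(R^d)$ is convex and $\inf F<\min J$. Whenever $F(p)\in J$, the form $D^2F(p)$ is positive definite on $DF(p)^\perp$. There is $p_0$ with $|p_0|<M$ and $F(p_0)$ in the interior of $J$.

The upper bounds use one more condition.

**Condition B.** Either $F$ is a polynomial of degree two, or $d\le10$.

Let $\Sigma_0$ be the class of constant sources with values in $J$. For $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let $\Sigma(\beta,L)$ consist of the functions $\bar Q\to J$ whose derivatives of order $k$ are $\alpha$-Hölder with constant $L>0$. The minimax risk is

$$\mathcal R_\varepsilon(\Sigma)=\inf_{\hat\Theta}\ \sup\ \Big(E\sup_{Q}|\hat\Theta-\Theta|^2\Big)^{1/2},$$

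where the outer supremum is over all $\Theta\in\Sigma$ and all solutions of (2.1). Put

$$\kappa=\frac{4(2d+7)}{(d+3)(d+8)},\qquad \frac1{\kappa_\beta}=\frac1\kappa+\frac{d+2}{2\beta}. \tag{2.3}$$

The letters $c,C$ denote positive constants independent of $\varepsilon$ and of the unknown pair $(u,\Theta)$.

We need two auxiliary forms of the equation.

*Coercive form.* Fix $\bar p$ with $F(\bar p)<\min J$, and a ball about the origin of radius greater than $M+2$ containing $\bar p$. Add to $F$ a smooth, convex, superlinear function that vanishes on this ball and has positive definite Hessian outside it. The sum $\tilde F$ has compact level sets. It therefore satisfies Condition A with an interval $J'$ containing $J$ in its interior.

*Evolution form.* Let $|p_1|\le M+1$ and $\theta_1=F(p_1)\in J'$. Take orthonormal coordinates $z=(t,x)\in R\times R^m$ with the $t$-axis along $DF(p_1)$, and write $\nabla$ for the gradient in $x$. For $(Du,\Theta)$ near $(p_1,\theta_1)$ the equation is equivalent to

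$$u_t+H(\nabla u,\Theta)=0,\qquad H_{qq}\ge cI,\quad -C\le H_\theta\le-c. \tag{2.4}$$

At the base point $H_q=0$. By cutting off the Taylor remainder, we extend $H(q,\theta)$ to all $q\in R^m$, for $\theta$ near $\theta_1$, so that these inequalities persist and all derivatives of order at least two are bounded.

## 3. Preliminary results

Consider Lipschitz viscosity solutions of

$$v_t+G(t,x,\nabla v)=0 \tag{3.1}$$

in an open set $\Omega\subset R^d$. We call $G(t,x,q)$ *regular* if it is smooth, $cI\le G_{qq}\le CI$, and $G$ and all its derivatives are bounded for bounded $q$. In this section $G$ is regular. Constants depend only on its bounds, on the Lipschitz constant of $v$, and on the sets and test functions involved.

We use two classical facts; see [1], [3].

**(P1)** Locally $D^2v\le CI$, with a uniform constant. Hence $D^2v$ is a measure with uniformly bounded mass on compact sets. The same holds for solutions of the Finsler eikonal equation $\tilde F(Du)=P$, when $P$ has values in $J'$ and bounded derivatives. Conversely, a semiconcave function satisfying one of these equations almost everywhere is a viscosity solution.

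**(P2)** A *characteristic* is a solution of $\dot\gamma=G_q$, $\dot\pi=-G_x$. Its action is $\int(\pi\cdot\dot\gamma-G)\,dt$. The increment of $v$ along a characteristic is at most the action, and we speak of a *ray* of $v$ when equality holds. Every point is the end of a ray, which extends backward as long as it stays in $\Omega$. At inner points of a ray, $v$ is differentiable and $\nabla v=\pi$.

Let $\hat v$ be a solution with Hamiltonian $\hat G$, and let $(\gamma,\pi)$ be one of its rays. The *tube transform* of $v$ is

$$w(t,y)=\delta^{-2}\big[v(t,\gamma(t)+\delta y)-\hat v(t,\gamma(t))-\delta\,\pi(t)\cdot y\big],\qquad |y|\le1. \tag{3.2}$$

It solves (3.1) with the Hamiltonian

$$G^\delta(t,y,q)=\delta^{-2}\big[G(t,\gamma+\delta y,\pi+\delta q)-\hat G-\delta\hat G_x\cdot y-\delta\hat G_q\cdot q\big], \tag{3.3}$$

where $\hat G,\hat G_x,\hat G_q$ are evaluated at $(t,\gamma,\pi)$.

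**Lemma 3.1.** (i) *If $G-\hat G\ge\mu\delta^2$ in the tube, where $\mu\in R$, then for $t<t'$*

$$w(t',y')-w(t,y)\le \frac{C}{t'-t}+(C-\mu)(t'-t). \tag{3.4}$$

(ii) *Fix $a>0$. Let two rays of $v$ be defined on $[t,t+a]$ and lie in a fixed compact subset of $\Omega$. Then $|\gamma_1(t')-\gamma_2(t')|\le C|\gamma_1(t)-\gamma_2(t)|$ for $t'\ge t$, as long as their continuations as characteristics stay in this subset with bounded momenta.*

*Proof.* Taylor's formula in (3.3) gives $w_t+c|\nabla w|^2\le C-\mu$ almost everywhere. Integration along segments yields (i).

Part (ii) is Mather's Lipschitz graph property [10]. Apply (i) with $v=\hat v$, $t'=t+a$ and $y'=0$, for every small $\delta$. This gives

$$v(t,\gamma_i+x)-v(t,\gamma_i)-\pi_i\cdot x\ge-C|x|^2 .$$

By semiconcavity the left side is then also at most $C|x|^2$. Comparing the two expansions gives $|\pi_1(t)-\pi_2(t)|\le C|\gamma_1(t)-\gamma_2(t)|$. Gronwall's inequality completes the proof. □

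By (P1), an increment of $Dv$ over a distance $s$ has $L_1$ norm $O(s)$. In the presence of a shock, the integral of its square is also of order $s$. The product of two *adjacent* increments is much smaller.

**Lemma 3.2.** *For a unit vector $\omega\in R^d$ put*

$$\alpha_-(z)=\partial_\omega v(z-s\omega)-\partial_\omega v(z),\qquad \alpha_+(z)=\partial_\omega v(z)-\partial_\omega v(z+s\omega).$$

*For every compact $\Omega'\subset\Omega$ and all small $s>0$, uniformly in $\omega$,*

$$\int_{\Omega'}|\alpha_-\alpha_+|\,dz\le Cs^2\log(1/s). \tag{3.5}$$

*Proof. Step 1: local representation.* After a shift of time, it suffices to integrate over the ball of radius $a/4$ about a point $z_*=(a,x_*)$, where $a$ is a small constant. Let $U$ and $U'$ be the concentric open balls of radii $a/2$ and $a/3$. Let $Y\subset R^m$ be the closed ball about $x_*$ of radius $C_0a$. Take $C_0$ so large that every ray ending in $U$, continued as a characteristic, stays in $Y$ for $0\le t\le3a/2$.

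For $y\in Y$ and $z\in[a/2,3a/2]\times Y$, let $S(z,y)$ be the action of the characteristic with bounded momentum joining $(0,y)$ to $z$. After dilation by $1/a$, this boundary value problem is a small perturbation of the one for $G(z_*,q)$. The latter has action $tG^*((x-y)/t)$, with $G^*$ the Legendre transform. So for small $a$, now fixed, $S$ is well defined and smooth. The functions $\psi_y(z)=v(0,y)+S(z,y)$ are classical solutions, $D\psi_y(z)$ is Lipschitz in $(z,y)$, and

$$(\nabla\psi_y-\nabla\psi_{y'})\cdot(y'-y)\ge c|y-y'|^2. \tag{3.6}$$

By (P2), $v=\min_{y\in Y}\psi_y$ in $U$.

For compact $A\subset Y$ put $v^A=\min_{y\in A}\psi_y$. These functions are uniformly semiconcave solutions. At almost every point where $v$ has a minimizer in $A$, we have $Dv=Dv^A$.

*Step 2: decomposition.* For $j=-1,0,1$ let $z_j=z+js\omega$ and $p_j=Dv(z_j)$, and let $y_j$ be the minimizer at $z_j$. These are well defined for almost every $z$. Put $\Delta=\max|y_i-y_j|$.

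We have $|\alpha_\pm|\le C(\Delta+s)$, and $\alpha_\pm\ge-Cs$ by (P1). Since $\alpha_-+\alpha_+=\omega\cdot(p_{-1}-p_1)$, it follows that $\min|\alpha_\pm|\le|p_i-p_j|+Cs$ for every pair $i\ne j$. Therefore

$$|\alpha_-\alpha_+|\le C(\Delta+s)\min_{i\ne j}|p_i-p_j|+Cs(|\alpha_-|+|\alpha_+|).$$

The terms with a factor $s$, and the set $\{\Delta\le s\}$, contribute $O(s^2)$ to the integral. It remains to show, for each of the $O(\log(1/s))$ relevant values $r=2^ns$, $n\ge0$, that

$$\int_{\{r<\Delta\le2r\}}\min_{i\ne j}|p_i-p_j|\,dz\le Cs^2/r. \tag{3.7}$$

Let $\lambda<1/4$ be a small constant. Among the starting points at time $0$ of rays ending in $U$, choose a maximal $\lambda r$-separated set. It has at most $Cr^{-m}$ elements. For an element $\bar y$, with ray $(\gamma,\pi)$, put

$$A=\{y\in Y:|y-\bar y|\le\lambda r\},\qquad A'=\{y\in Y:r/4\le|y-\bar y|\le3r\}.$$

One of the three points $y_j$ is at distance at least $\Delta/2$ from both others. Hence $\{r<\Delta\le2r\}$ is covered by the sets $E_{\bar y}$ on which one $y_j$ lies in $A$ and the other two lie in $A'$.

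Fix a nonempty $E_{\bar y}$ and put $\rho=v^A-v^{A'}$, so that $|D\rho|\le Cr$. Define

$$\mathcal F_b=\{(t,x)\in U:\ |\rho|<brs,\ |x-\gamma(t)|<br\}.$$

For $z\in E_{\bar y}$, the function $\rho$ has a zero on the segment $[z_{-1},z_1]$. Together with Lemma 3.1(ii), this shows that the segment lies in $\mathcal F_b\cap U'$ for a suitable constant $b$. Two of the $p_j$ are values of $Dv^{A'}$. Integrating along lines parallel to $\omega$, we get

$$\int_{E_{\bar y}}\min_{i\ne j}|p_i-p_j|\,dz\le Cs\,|D^2v^{A'}|(\mathcal F_b\cap U').$$

Thus (3.7) will follow from

$$|D^2v^{A'}|(\mathcal F_b\cap U')\le Csr^{m-1}. \tag{3.8}$$

*Step 3: the volume of $\mathcal F_{2b}$.* Cover $A'$ by a bounded number of compact subsets $A_l$ of diameter at most $\lambda r$, and choose $y^l\in A_l$. If $\lambda$ is small, (3.6) shows that $v^A-v^{A_l}$ has derivative at least $cr$ in the direction of $y^l-\bar y$. So each line in this direction meets $\{|v^A-v^{A_l}|<2brs\}\cap U$ in a set of length at most $Cs$. Since $v^{A'}=\min_lv^{A_l}$,

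$$|\mathcal F_{2b}|\le Csr^{m-1}. \tag{3.9}$$

*Step 4: proof of* (3.8). Subtracting the equations for $v^A$ and $v^{A'}$ gives

$$\rho_t+\mathbf b\cdot\nabla\rho=0,\qquad \mathbf b=\int_0^1G_q\big(t,x,\vartheta\nabla v^A+(1-\vartheta)\nabla v^{A'}\big)\,d\vartheta .$$

If $f$ is Lipschitz and $\nabla^2f\le C_1I$, then

$$-\operatorname{div}G_q(t,x,\nabla f)\ge c\operatorname{tr}(C_1I-\nabla^2f)-C .$$

This is clear for smooth $f$, and follows in general by mollification. Hence $c|\nabla^2v^{A'}|\le C-\operatorname{div}\mathbf b$ as measures.

Test this inequality with

$$\zeta=\chi_1\big(\rho/(rs)\big)\,\chi_2\big((x-\gamma(t))/r\big)\,\chi_3(z),$$

where the fixed smooth cutoffs are chosen so that $\zeta\ge0$, $\zeta=1$ on $\mathcal F_b\cap U'$, and $\zeta$ has compact support in $\mathcal F_{2b}$. As $\int\zeta_t=0$,

$$c\int\zeta\,d|\nabla^2v^{A'}|\le C\int\zeta+\int(\zeta_t+\mathbf b\cdot\nabla\zeta).$$

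The operator $\partial_t+\mathbf b\cdot\nabla$ annihilates the first factor of $\zeta$. On $\mathcal F_{2b}$, both $\nabla v^A$ and $\nabla v^{A'}$ equal $\pi(t)+O(r)$, so $|\mathbf b-\dot\gamma|\le Cr$. The last integrand is therefore bounded. Now (3.9) gives (3.8) for the second derivatives in $x$. The others follow from $v^{A'}_t=-G(t,x,\nabla v^{A'})$, which implies $|D^2v^{A'}|\le C+C|\nabla^2v^{A'}|$. □

**Lemma 3.3.** *Let $\mathsf B(z)$ be a smooth symmetric $d\times d$ matrix with compact support in $\Omega$. For small $\tau$ there is a kernel $K_\tau(z,z')$ on $\Omega\times\Omega$, independent of $v$ and $G$, with $|K_\tau|\le C\tau^{-d-2}1\{|z-z'|\le16\tau\}$, such that*

$$\Big|\iint K_\tau(z,z')\tilde v(z)\tilde v(z')\,dz\,dz'-\int\mathsf B\,Dv\cdot Dv\Big|\le C\tau^2\log(1/\tau)$$

*whenever $\sup|\tilde v-v|\le C\tau^2$. The constant may also depend on $\sup|v|$.*

*Proof.* Write $\mathsf B=\int_{S^{d-1}}\varphi_\omega\,\omega\otimes\omega\,d\omega$, with $\varphi_\omega(z)$ linear in $\mathsf B(z)$ and continuous in $\omega$. Fix $\omega$, put $\varphi=\varphi_\omega$, and define

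$$I(s)=\int\varphi(z)\Big(\frac{v(z+s\omega)-v(z-s\omega)}{2s}\Big)^2dz,\qquad I(0)=\int\varphi\,(\partial_\omega v)^2 .$$

We first show that

$$I(0)-2I(s)+I(2s)=O(s^2\log(1/s)). \tag{3.10}$$

Let $f$ be the restriction of $v$ to a line parallel to $\omega$, and let $\mu=f''$. Near the support of $\varphi$, the measure $\mu$ has bounded mass and $\mu\le C\,dx$. The difference quotient is the mean of $f'$ over $[x-s,x+s]$. So, up to $O(s^2)$, the line contributes to $I(0)-I(s)$ the integral of $\varphi(x)$ times the variance of $f'$ over this interval.

That integral equals $\iint k_s\,d\mu\,d\mu$, where

$$k_s(\xi,\xi')=\int\varphi(x)\,k\Big(\frac{\xi-x}s,\frac{\xi'-x}s\Big)dx .$$

Here $k(a,b)=\frac14(1+a\wedge b)(1-a\vee b)$ on $[-1,1]^2$, and $k=0$ elsewhere. As $k$ is Lipschitz,

$$k_s(\xi,\xi')=\tfrac s3\varphi(\xi)+O(s^2+|\xi-\xi'|).$$

The main term cancels in $2k_s-k_{2s}$, and this kernel vanishes for $|\xi-\xi'|>4s$. The contribution of the line to (3.10) is thus bounded by

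$$Cs^2+C\int|\mu|\big((x-4s,x)\big)\,|\mu|\big((x,x+4s)\big)\,dx .$$

On an interval of length $4s$, the mass of $|\mu|$ exceeds the absolute increment of $f'$ by at most $Cs$. Integrating over the lines and using Lemma 3.2 proves (3.10).

Now put $C_\varphi(s)=\int\varphi(z)v(z+s\omega)v(z-s\omega)\,dz$ and $\varphi''=\partial_\omega^2\varphi$. Expanding the square in $I(s)$ gives

$$C_\varphi(s)=\int\varphi v^2+\frac{s^2}2\int\varphi''v^2-2s^2I(s)+O(s^4).$$

By (3.10), $I(js)-I(0)=j(I(s)-I(0))+O(s^2\log(1/s))$ for $j=2,4$. The weights $8,-9,1$ at $j=1,2,4$ annihilate $1$ and $j^3$, and they give $-12$ on $j^2$. Hence

$$I(0)=\frac14C_{\varphi''}(s)+\frac{8C_\varphi(s)-9C_\varphi(2s)+C_\varphi(4s)}{24s^2}+O(s^2\log(1/s)). \tag{3.11}$$

Replace $v$ by $v+e$ with $|e|\le Cs^2$. This changes $C_\varphi(js)$ by $2\int\varphi ve+O(s^4)$, because second differences of $v$ are $O(s^2)$ in $L_1$. The right side of (3.11) therefore changes by $O(s^2)$.

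Finally, average (3.11) over $s\in[\tau,2\tau]$ and integrate over $\omega$. The result is a quadratic form whose kernel has the stated bound. □

## 4. Source estimation: upper bounds

**Theorem 4.1.** *Under Conditions A and B, for all $\beta,L>0$ and all small $\varepsilon$,*

$$\mathcal R_\varepsilon(\Sigma_0)\le C\varepsilon^{\kappa}\log^{3/2}(1/\varepsilon),\qquad \mathcal R_\varepsilon(\Sigma(\beta,L))\le C\varepsilon^{\kappa_\beta}\log^{3/2}(1/\varepsilon).$$

We first treat sources that are nearly polynomial.

**Lemma 4.1.** *Assume Conditions A and B, and fix $k$, $C_0$ and $n_0$. There is an estimator $\tilde P$ with the following property. Let $u$ solve* (2.1) *with a continuous source, and let $|\Theta-P|\le C_0\varepsilon^\kappa$ for a polynomial $P$ of degree at most $k$. Then, for small $\varepsilon$, with probability at least $1-C\varepsilon^{n_0}$,*

$$\sup_Q|\tilde P-P|\le C\varepsilon^\kappa\log^{3/2}(1/\varepsilon).$$

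*Proof.* Define

$$\delta^{m+4}=\varepsilon^2\log(1/\varepsilon),\qquad \tau=\delta^{m/(m+9)} .$$

Then $\delta^2\tau^2=\varepsilon^\kappa\log^{\kappa/2}(1/\varepsilon)$. By adding independent noises, split (2.2) into four independent observations of intensity $2\varepsilon$.

*Step 1: reduction to a polynomial source.* Let $f=u-\bar p\cdot z-\inf_Q(u-\bar p\cdot z)$ and $\lambda=C\varepsilon^\kappa$. By convexity, if $C$ is large, $u-\lambda f$ is a subsolution and $u+\lambda f$ is a supersolution of $\tilde F(Du)=P$. Perron's method [1] gives a solution between them.

This solution is semiconcave and lies within $C\varepsilon^\kappa$ of an $M$-Lipschitz function. Its gradient is therefore at most $M+1$ on the concentric cube $Q'$ of side $1/2$, for small $\varepsilon$. From now on $u$ denotes this solution. The observed signal is $u+e$, with $|e|\le C\delta^2\tau^2$.

*Step 2: localization.* Let $\mathcal M$ be the set of pairs $(u,P)$ such that $\deg P\le k$, $P(Q)\subset J'$, $\tilde F(Du)=P$ in $Q$, and $|Du|\le M+1$ in $Q'$. Modulo constants added to $u$, it is compact in the uniform norm.

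Given an element of $\mathcal M$, take a point of $Q'$ at which its first component is differentiable. By uniform semiconcavity, there are a ball $B\subset Q'$ about this point and a neighborhood $\mathcal N$ of the element such that, on $B$, the gradients of all members of $\mathcal N$ are as close as we wish to one vector. All of them then solve the same evolution form (2.4) in $B$, with their own polynomials as sources.

Finitely many such neighborhoods cover $\mathcal M$. The functionals $\int u\varphi$ with $\int\varphi=0$ separate the points of the compact quotient. So finitely many of them, known to a fixed accuracy, locate $(u,P)$ to within the Lebesgue number of the cover. The first observation thus selects a neighborhood $\mathcal N$ containing $(u,P)$, except with probability $Ce^{-c/\varepsilon^2}$. Fix this $\mathcal N$, its ball $B$ and its coordinates.

By compactness of the unit sphere in the space of polynomials, there are finitely many balls $B_i$, with centers $(t_i,x_i)$ and closures in $B$, such that

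$$\max_i\ \inf_{B_i}|P_1|\ge c\sup_Q|P_1|\qquad\text{whenever }\deg P_1\le k. \tag{4.1}$$

Fix $a>0$ so small that rays ending at $(t_i,x)$ with $|x-x_i|\le a$ stay in the ball concentric with $B_i$ of half its radius during $[t_i-7a,t_i]$. Divide this time interval into consecutive intervals $I_1,\dots,I_7$ of length $a$.

*Step 3: a pilot estimator.* Consider all tubes

$$\Gamma=\{(t,\gamma(t)+\delta y):t\in I,\ |y|\le1\}\subset B,$$

where $I$ has length $a$ and $\gamma$ is a ray of a member of $\mathcal N$. A tube is determined by a bounded finite-dimensional parameter: the polynomial and the initial time, position and momentum. The volume of the symmetric difference of two tubes is at most $C$ times the distance of their parameters.

By the inequalities of Dudley and Borell [16], with probability at least $1-\varepsilon^{n_0}$,

$$\varepsilon\sup_\Gamma|W(\Gamma)|\le C\varepsilon\big(\delta^m\log(1/\varepsilon)\big)^{1/2}=C\delta^{m+2}.$$

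Let $(\hat u,\hat P)$ be the first member of a countable dense subset of $\mathcal N$ whose integrals over all tubes agree with the second observation to within $C_1\delta^{m+2}$. On the above event it exists if $C_1$ is large, and

$$\Big|\frac1{|\Gamma|}\int_\Gamma(u-\hat u)\Big|\le C\delta^2\qquad\text{for all }\Gamma. \tag{4.2}$$

Take a ray of $\hat u$ ending at $(t_i,x)$ with $|x-x_i|\le a$. Let $w$ and $\hat w$ be the tube transforms of $u$ and $\hat u$ along it. Since $\hat w(t,0)=0$, inequality (3.4) gives $|\hat w|\le C$ for $t\in I_2\cup\dots\cup I_6$. By (4.2), the means of $w$ over $I_2\times\{|y|\le1\}$ and $I_6\times\{|y|\le1\}$ are bounded.

Put $\Delta=\sup_Q|P-\hat P|$. By (4.1), on some $B_i$ the difference $P-\hat P$ has one sign and modulus at least $c\Delta$. If it is negative, then (3.4) holds for $w$ with $\mu=c\Delta/\delta^2$. Averaging over $t\in I_2$, $t'\in I_6$ and $y,y'$ gives $\mu\le C$. If it is positive, exchange the roles of $u$ and $\hat u$. In both cases

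$$\sup_Q|P-\hat P|\le C\delta^2 .$$

Consequently, along every ray under consideration and for every $i$, (3.4) holds with $\mu=-C$. Comparison with the two bounded means gives $|w|\le C$ for $t\in I_4$. Also $\nabla_y^2w=\nabla_x^2u\le CI$, so $\nabla w$ is bounded on $\Omega=\operatorname{int}I_4\times\{|y|<1/2\}$. The Hamiltonian (3.3) is regular uniformly in $\delta$, and so $w_t$ is bounded as well. Lemma 3.3 therefore applies to $w$ on $\Omega$ with uniform constants.

*Step 4: estimation in one tube.* In the notation of (3.3), with $\hat G(z,q)=H(q,\hat P(z))$, the equation $F(Du)=P$ reads

$$\delta^{-2}(P-\hat P)(t,\gamma+\delta y)=\Psi(t,y,w_t,\nabla w), \tag{4.3}$$

where

$$\Psi(t,y,q_0,q)=\delta^{-2}\Big[F\big(-\hat G-\delta\hat G_x\cdot y-\delta\hat G_q\cdot q+\delta^2q_0,\ \pi+\delta q\big)-\hat P(t,\gamma+\delta y)\Big].$$

The function $\Psi$ is known. Since $F(-H(q,\theta),q)=\theta$, the bracket vanishes to second order at $\delta=0$. So $\Psi$ and its derivatives are uniformly bounded for bounded $(q_0,q)$.

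The third derivatives of $\Psi$ in $(q_0,q)$ are $O(\delta)$, and they vanish if $F$ is quadratic. For $d\le10$ we have $\delta\le\tau^2$. Under Condition B we may therefore replace $\Psi$ by its quadratic Taylor polynomial in $(q_0,q)$, with error $O(\tau^2)$.

Fix a probability density $\phi\in C_c^\infty(\Omega)$. Integrating (4.3) against $\phi$, and the linear term by parts, we obtain

$$\delta^{-2}\int\phi\,(P-\hat P)(t,\gamma+\delta y)\,dt\,dy=b_0+\int b_1w+\int\mathsf B\,Dw\cdot Dw+O(\tau^2), \tag{4.4}$$

with known and uniformly smooth $b_0,b_1,\mathsf B$.

The last two observations give independent white noise observations $Y_1,Y_2$ of $w+O(\tau^2)$ on $\Omega$, of intensity $2\varepsilon\delta^{-2-m/2}\le1$. Estimate (4.4) by

$$b_0+\int b_1\,dY_1+\iint K_\tau\,dY_1\,dY_2 .$$

By Lemma 3.3 the bias is $O(\tau^2\log(1/\tau))$. The variance is at most $C\tau^{-4}+C\|K_\tau\|_2^2\le C\tau^{-d-4}$.

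*Step 5: averaging.* For each $i$, choose $N\ge c\delta^{-m}$ rays of $\hat u$ whose end points in $\{t_i\}\times\{|x-x_i|\le a\}$ are $C_2\delta$ apart. By Lemma 3.1(ii), their tubes over $I_4$ are disjoint if $C_2$ is large.

Given the first two observations, the $N$ estimates are independent. Their average has variance at most $C\delta^m\tau^{-d-4}=C\tau^4$. It is a polynomial of degree two in the Gaussian noise, so it has exponential tails on the scale of its standard deviation.

Multiplying by $\delta^2$, we obtain statistics $Z_i$ and known probability measures $\nu_i$ on $B_i$ such that, except with probability $C\varepsilon^{n_0}$,

$$\max_i\Big|Z_i-\int(P-\hat P)\,d\nu_i\Big|\le C\delta^2\tau^2\log(1/\varepsilon).$$

Let $\tilde P$ minimize the left side over polynomials $P$ of degree at most $k$. By (4.1), $\sup_Q|\tilde P-P|\le C\delta^2\tau^2\log(1/\varepsilon)$, which proves the lemma. □

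*Proof of Theorem 4.1.* Truncate all estimators to $J$. The auxiliary randomization can be averaged out, because the loss is convex. The first bound is then Lemma 4.1 with $k=0$.

For the second, divide $Q$ into cubes $z_0+hQ$ with $h\asymp\varepsilon^{\kappa_\beta/\beta}$. The function $h^{-1}u(z_0+hz)$ solves (2.1) with source $\Theta(z_0+hz)$, and it is observed with intensity

$$\varepsilon_h=\varepsilon h^{-1-d/2},\qquad \varepsilon_h^\kappa\asymp h^\beta\asymp\varepsilon^{\kappa_\beta}. \tag{4.5}$$

Its source is within $Ch^\beta$ of a Taylor polynomial. Apply Lemma 4.1 in each cube, with $n_0$ so large that $h^{-d}\varepsilon_h^{n_0}\le\varepsilon^2$. □

## 5. Source estimation: lower bounds

**Theorem 5.1.** *Under Condition A, for all $d\ge2$ and $\beta,L,\eta>0$, and for all small $\varepsilon$,*

$$\mathcal R_\varepsilon(\Sigma_0)\ge\varepsilon^{\kappa+\eta},\qquad \mathcal R_\varepsilon(\Sigma(\beta,L))\ge\varepsilon^{\kappa_\beta+\eta}.$$

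The proof uses the following bound, of the kind found in [14].

**Lemma 5.1.** *Let $S$ and $X$ be random elements of the unit ball of a separable Hilbert space. Suppose that $S$ is $\mathcal G$-measurable and $E[X|\mathcal G]=0$. Suppose also that $\mathsf C=E[X\otimes X|\mathcal G]$ has operator norm at most $\sigma$. Then the squared Hellinger distance between the observations of $S$ and of $S+X$ in unit white noise is at most $C(\sigma^2+\|E\mathsf C\|_{HS}^2)$.*

*Proof.* Subtract $ES$, so that $ES=0$ and $\|S\|\le2$. Let $f_0,f_1$ be the two densities with respect to pure noise. Jensen's inequality gives $f_0\ge e^{-2}$. So it suffices to bound

$$\int(f_1-f_0)^2=E\,e^{(S,S')}\big(e^{a+b+c}-e^a-e^b+1\big).$$

Here primes denote an independent copy, and $a=(X,S')$, $b=(S,X')$, $c=(X,X')$. The last factor equals $(e^a-1)(e^b-1)+e^{a+b}c+O(c^2)$.

Condition on $\mathcal G$ and $\mathcal G'$. Then $a$ and $b$ are independent and centered, and

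$$Ee^{a+b}c=E(e^a-1)(e^b-1)c .$$

The conditional expectation of the last factor is therefore bounded by $C(Ea^2Eb^2+Ec^2)\le C(\sigma^2+\operatorname{tr}\mathsf C\mathsf C')$. Finally, $E\operatorname{tr}\mathsf C\mathsf C'=\|E\mathsf C\|_{HS}^2$. □

*Proof of Theorem 5.1.* The Gauss map of the level surface through $p_0$ is open. We may thus assume that $DF(p_0)$ has at least two nonzero components along the edges of $Q$. Pass to the form (2.4) at $p_0$. Subtract $p_0\cdot z$ from $u$ and $F(p_0)$ from $\Theta$, so that $H(0,0)=0$ and $H_q(0,0)=0$. Put $\Gamma=H_{qq}(0,0)$.

Steps 1–6 take place on the slab $0\le t\le1$, $x\in R^m$. Step 7 returns to the cube.

*Step 1: scaling.* Put

$$T=\varepsilon^{\eta},\qquad \Lambda=1/T,\qquad \delta^{m+4}=\varepsilon^2,\qquad r=\delta^{m/(m+9)},\qquad \tau=Tr .$$

Let $R>0$ be a small constant. Let $g$ be smooth, supported in $|x|<R$, and equal to $1$ for $|x|\le R/2$. The two sources are

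$$\Theta_j=jT^3\delta^2\tau^2g(x)=j\,\varepsilon^{\kappa+5\eta}g(x),\qquad j=0,1. \tag{5.1}$$

Write $u=T\delta^2v(s,y)$ with $s=Tt$ and $y=x/\delta$. The equation becomes

$$v_s+G_j(y,\nabla v)=0,\qquad G_j(y,q)=(T\delta)^{-2}H\big(T\delta q,\Theta_j(\delta y)\big). \tag{5.2}$$

The second derivatives of $G_j$ are uniformly bounded. For bounded $q$, and together with all derivatives,

$$G_j=\tfrac12\Gamma q\cdot q+O(T),\qquad G_1-G_0=O(T\tau^2).$$

The function $v$ is observed on $[0,T]\times R^m$ with intensity $T^{-1/2}$. We may lower this intensity to $1$.

*Step 2: smooth solutions.* Fix $\chi\in C_c^\infty(R^m)$ with $0\le\chi\le1$ and $\chi=1$ near $[-\frac12,\frac12]^m$. Let $\xi=(\xi_\nu)$, for $\nu\in Z^m$ with $|\nu|\le3R/\delta$, be independent and uniform on $[-1,1]^m$. Put

$$U^0(y)=T\sum_\nu\xi_\nu\cdot(y-\nu)\,\chi(y-\nu).$$

Let $U_j$ solve (5.2) with initial value $U^0$, and let $w=w_j(s,y)$ be the starting point of its characteristic through $(s,y)$. By the method of characteristics these are smooth on a time interval independent of $\varepsilon$. Uniformly in $\xi$, and together with all derivatives,

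$$U_j=O(T),\qquad w_j-y=O(T),\qquad U_1-U_0=O(T\tau^2). \tag{5.3}$$

Fix an integer $n$ such that $T^{n+1}\delta^{-m/2}\to0$. Constants may now depend on $n$. For $l=0,\dots,n$ define matrices $A_l$ by

$$A_l^{-1}=\Gamma^{1/2}\operatorname{diag}(l+1,1,\dots,1)\,\Gamma^{1/2}.$$

For $\zeta\in R^m$, let $\psi^j_{\zeta,l}$ solve (5.2) with initial value $U^0(y)+\frac12A_l(y-\zeta)\cdot(y-\zeta)$. It is smooth for $s\le T$, with Hessian $A_l+O(T)$ in $y$. It shares with $U_j$ the characteristic starting at $\zeta$, and there the two solutions have the same value and gradient. Hence

$$(\psi^j_{\zeta,l}-U_j)(s,y)=\tfrac12\mathsf M(\zeta-w)\cdot(\zeta-w)\ge c|\zeta-w|^2. \tag{5.4}$$

Here $\mathsf M=\mathsf M^j_l(s,w,\zeta)$ is given by Taylor's formula with integral remainder. For $U^0=0$ and the Hamiltonian $\frac12\Gamma q\cdot q$, it equals $(A_l^{-1}+s\Gamma)^{-1}$. By smooth dependence on the data, for bounded $\zeta-w$ and together with all derivatives,

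$$\mathsf M=(A_l^{-1}+s\Gamma)^{-1}+O(T). \tag{5.5}$$

*Step 3: choice of intensities.* For a vector $\rho=(\rho_0,\dots,\rho_n)$ of functions on $R^m$, define

$$Z_j[\rho](s,y)=\sum_l\tau^{-m}\int\rho_l(\zeta)\,\chi(\zeta-w)\exp\Big\{-\frac{(\psi^j_{\zeta,l}-U_0)(s,y)}{\tau^2}\Big\}\,d\zeta .$$

Note that $U_0$ appears here for both values of $j$. Substitute $\zeta=w+\tau\zeta'$ and use (5.3)–(5.5) together with $\tau\le T$. This gives

$$Z_j[\rho]=\sum_la_l(s)\rho_l(y)+\mathcal E_j\rho,\qquad \|\mathcal E_j\rho\|_{C^i}\le C_iT\|\rho\|_{C^{i+1}}\quad\text{for all }i,$$

where

$$a_l(s)=(2\pi)^{m/2}\det(A_l^{-1}+s\Gamma)^{1/2}=c\,(1+s)^{(m-1)/2}(l+1+s)^{1/2}.$$

The matrix $\mathsf A=(a_l^{(i)}(0))_{i,l=0}^n$ is invertible. Indeed, the common factor $(1+s)^{(m-1)/2}$ acts invertibly on Taylor coefficients. The $i$-th derivative of the remaining factor at $0$ is a nonzero multiple of $(l+1)^{1/2-i}$, which gives a Vandermonde matrix.

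Put

$$E_j\rho=\mathsf A^{-1}\big(\partial_s^i\mathcal E_j\rho\,|_{s=0}\big)_{i=0}^n,\qquad \rho^j=\sum_{i=0}^n(-E_j)^i\mathbf 1,$$

where $\mathbf 1=(1,\dots,1)$. Then $\rho^j=\mathbf 1+O(T)$ with all derivatives, and $(I+E_j)\rho^j=\mathbf 1+O(T^{n+1})$. Taylor's formula in $s$ yields

$$Z_j[\rho^j](s,y)=\sum_la_l(s)+O(T^{n+1}),\qquad 0\le s\le T. \tag{5.6}$$

Every operation above has bounded range. So $\rho^j(\zeta)$ depends on $U^0$ and $G_j$ only within a bounded distance of $\zeta$.

*Step 4: random solutions.* Independently of $\xi$, take a Poisson process of points $(\zeta,l,\lambda,\alpha)$ in

$$\{|\zeta|\le2R/\delta\}\times\{0,\dots,n\}\times[-2\Lambda,0]\times[0,2],$$

with intensity $\tau^{-m}e^{\lambda+\Lambda}\,d\zeta\,d\lambda\,d\alpha$ for each $l$. Define

$$v_j=\min\Big\{U_j,\ \min_{\alpha\le\rho^j_l(\zeta)}\big(\psi^j_{\zeta,l}+\tau^2\lambda\big)\Big\},$$

where the inner minimum is over the Poisson points. It is a minimum of finitely many classical solutions, hence a viscosity solution of (5.2). For small $\varepsilon$, (5.4) and the bounded range give the following properties.

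* We have $0\le U_j-v_j\le2\tau^2\Lambda$ and $|\nabla v_j|\le C$.
* The value $v_j(s,y)$ depends only on the Poisson points with $|\zeta-w|\le C\tau\sqrt\Lambda\le r/2$, and on the $\xi_\nu$ with $|\nu-y|\le\ell$, for a large constant $\ell$.
* We have $v_0=v_1$ for $|y|\ge3R/(2\delta)$, and $v_j=0$ for $|y|\ge4R/\delta$.

In particular, the corresponding $u_j$ has gradient $O(T\delta)$, so it gives a solution of the original equation with the required Lipschitz bound.

*Step 5: the means agree.* Fix $\xi$ and $(s,y)$ with $|y|\le3R/(2\delta)$. Put $Y=(v_j-U_j)/\tau^2$ and $\Phi=(\psi^j_{\zeta,l}-U_j)/\tau^2$. For $-2\Lambda\le b<0$,

$$-\log P(Y>b)=\sum_l\tau^{-m}\int\rho^j_l(\zeta)\,\chi(\zeta-w)\big(e^{b+\Lambda-\Phi}-e^{-\Lambda}\big)_+\,d\zeta .$$

The cutoff has no effect here, since the positive part vanishes for $|\zeta-w|>r$.

Replacing the positive part by its first term changes it by $\min(e^{b+\Lambda-\Phi},e^{-\Lambda})\le e^{-\Lambda/2-\Phi/4}$. Therefore

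$$P(Y>b)=\exp(-\tilde Ze^{b+\Lambda})+O(e^{-\Lambda/2}),\qquad \tilde Z=e^{(U_j-U_0)/\tau^2}Z_j[\rho^j]\asymp1 .$$

The main term is a Gumbel law. Integrating over $b$, we find, with $\gamma_E$ Euler's constant,

$$E[v_j|\xi]=U_0-\tau^2\big(\Lambda+\gamma_E+\log Z_j[\rho^j]\big)+O(\Lambda e^{-\Lambda/2}).$$

By (5.6) and the last property in Step 4, uniformly in $\xi$,

$$\big\|E[v_1|\xi]-E[v_0|\xi]\big\|_{L_2}\le CT^{n+1}\delta^{-m/2}\to0. \tag{5.7}$$

*Step 6: the fluctuations cannot be detected.* Fix $j$ and write $v=v_j$. We show that the observations of $v$ and of $E[v|\xi]$ are close in total variation.

Color the unit cubes centered at the points of $Z^m$ with a bounded number of colors, so that centers of the same color are more than $6\ell$ apart. Give each Poisson point the color of the cube containing $\zeta$. Let $v^{(i)}$ be the conditional expectation of $v$ given $\xi$ and the points of colors $1,\dots,i$. This sequence leads from $E[v|\xi]$ to $v$. It suffices to compare $v^{(i-1)}$ with $v^{(i)}$.

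Let $\nu$ range over the $O(\delta^{-m})$ centers of cubes of color $i$ that meet $\{|\zeta|\le2R/\delta\}$. Reveal the Poisson points of earlier colors, and all $\xi_{\nu'}$ farther than $2\ell$ from every such $\nu$. This can only increase the distance.

Given the revealed variables, both signals are the same nonrandom function outside the blocks $[0,T]\times\{|y-\nu|\le3\ell\}$. Their restrictions to different blocks are independent. In one block apply Lemma 5.1, with $S=v^{(i-1)}$, $X=v^{(i)}-v^{(i-1)}$, and $\mathcal G$ generated by the hidden part of $\xi$.

The field $X$ vanishes for $|y-\nu|>\ell$, and $|X|\le2\tau^2\Lambda=2Tr^2$. Given $\mathcal G$, it is centered. Its values at $(s,y)$ and $(s',y')$ are conditionally independent unless the starting points $w,w'$ satisfy $|w-w'|\le r$. Thus the kernel of $\mathsf C$ obeys

$$|\mathsf C(s,y;s',y')|\le4T^2r^4\,1\{|w-w'|\le r\}. \tag{5.8}$$

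By Schur's test we may take $\sigma=CT^2r^{4+m}$.

Let $p=p(s,y;s',y')$ be the probability of the event in (5.8) with respect to the hidden part of $\xi$. Clearly $\int p\,dy'\le Cr^m$. We claim that, for $|y-\nu|\le\ell$,

$$p\le\frac{Cr}{T|s-s'|}. \tag{5.9}$$

We may assume that $r\le T|s-s'|$ and that the event is not empty. The characteristics satisfy

$$y=w+s\,\mathbf b(w)+O(\tau^2),\qquad \mathbf b=\partial_qG_0(\nabla U^0),$$

and $\mathbf b$ is uniformly Lipschitz. Put $b_*=(y'-y)/(s'-s)$ and $w_*=y-sb_*$, which are not random. On the event, both $\mathbf b(w)-b_*$ and $w-w_*$ are $O(r/|s-s'|)$. Hence $\nabla U^0(w_*)$ lies in a nonrandom set of diameter $Cr/|s-s'|$.

Also $|w_*-y|\le1$. So for a lattice point $\nu'$ nearest to $w_*$, the variable $\xi_{\nu'}$ is hidden. The vector $\nabla U^0(w_*)$ equals $T\xi_{\nu'}$ plus terms independent of $\xi_{\nu'}$. This proves (5.9).

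It follows that

$$\|E\mathsf C\|_{HS}^2\le CT^4r^{8+m}\int_0^T\!\!\int_0^T\min\Big(1,\frac r{T|s-s'|}\Big)\,ds\,ds'\le CT^4r^{9+m}\log(1/r).$$

Since $m\ge1$, the same bound holds for $\sigma^2$. Now $r^{9+m}=\delta^m$, and squared Hellinger distances are subadditive over independent blocks. The total is at most $CT^4\log(1/r)$, which tends to zero.

Together with (5.7), this shows that the total variation distance between the observations of the random solutions $u_0$ and $u_1$ tends to zero.

*Step 7: return to the cube.* Because $DF(p_0)$ has two nonzero components, $Q$ has a vertex at which the line in this direction meets the tangent orthant of $Q$ only in the vertex itself. Take this vertex as the origin. If $R$ is small, then for every $h>0$ the cylinder $|x|\le5Rh$ meets $\bar Q$ only where $|t|<h/2$.

Carry out Steps 1–6 with $\varepsilon_h=\varepsilon h^{-1-d/2}$ in place of $\varepsilon$. Set $u=h\,u_j(t/h+\frac12,x/h)$ in the cylinder, and $u=0$ in the rest of $Q$. After restoring $p_0\cdot z$ and $F(p_0)$, we have two random solutions of (2.1) whose observations merge in total variation. Their sources are

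$$F(p_0)+j\,\varepsilon_h^{\kappa+5\eta}g(x/h),\qquad j=0,1 .$$

If $h$ is a large constant, both sources are constant on $Q$. If $h=\varepsilon^{\kappa_\beta/\beta}$, both belong to $\Sigma(\beta,L)$ for small $\varepsilon$, by (4.5). In either case their uniform distance on $Q$ is at least $\varepsilon_h^{\kappa+5\eta}$.

Under one of the two priors, any estimator errs by at least half this distance with probability at least $\frac12-o(1)$. As $\eta$ is arbitrary, the theorem follows. □

**Remark 5.1.** Under Conditions A and B, the two theorems give

$$\lim_{\varepsilon\to0}\frac{\log\mathcal R_\varepsilon(\Sigma_0)}{\log\varepsilon}=\kappa,\qquad \lim_{\varepsilon\to0}\frac{\log\mathcal R_\varepsilon(\Sigma(\beta,L))}{\log\varepsilon}=\kappa_\beta .$$

**Remark 5.2.** Under the same conditions, consider the estimation of $\Theta(z_0)$ at a fixed interior point, as in [4]. Since $\Sigma_0\subset\Sigma(\beta,L)$, the risk lies between $\varepsilon^{\kappa+o(1)}$ and $\varepsilon^{\kappa_\beta+o(1)}$. For large $\beta$ the linear exponent (1.1) is therefore unattainable. For the infinitely smooth class $\bigcap_{k\ge1}\Sigma(k,L_k)$, with any constants $L_k>0$, the pointwise exponent is exactly $\kappa$.

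**Example 5.1.** The eikonal equation (1.2), with $J\subset(0,\infty)$ a nondegenerate interval and $M^2>\max J$, satisfies both conditions in every dimension. The gradient bound in (2.1) is then automatic. The exponent for a constant speed is $22/25$ in the plane and $26/33$ in space. With the usual calibration $\varepsilon=n^{-1/2}$, the rates are $n^{-11/25+o(1)}$ and $n^{-13/33+o(1)}$.

**Example 5.2.** Consider $u_t+H(\nabla u)=\Theta(t,x)$, where $H$ is smooth with positive definite Hessian and $M$ is large enough. This is the problem of recovering a running cost from a noisy value function. The exponents are given by (2.3) in up to nine space dimensions. For $H(q)=|q|^2/2$, the potential form of the inviscid Burgers equation, they are given by (2.3) in all dimensions.

## 6. Concluding remarks

For a linear equation, unknown side conditions do not affect the rate, because a compactly supported test function removes them. For the equations studied here they do. Wrinkles of the front that are too small to be seen change its mean speed. Larger wrinkles, also unseen, carry the small ones in unknown directions and so make their total effect harder to measure.

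Three questions are not settled. First, the exponents are exact, but the lower-order factor in the risk is not determined. Second, for a nonquadratic $F$ in dimension $d>10$ only the lower bounds are proved, since the cubic term in (4.3) is no longer negligible. Third, the lower bound with exponent $\kappa_\beta$ is obtained near a vertex of the cube. At a fixed interior point and for finite $\beta$, we prove only the bounds of Remark 5.2.

## References

[1] Bardi, M., Capuzzo-Dolcetta, I.: Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations. Boston: Birkhäuser, 1997

[2] Bickel, P.J., Ritov, Y.: Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā Ser. A **50**, 381–393 (1988)

[3] Cannarsa, P., Sinestrari, C.: Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control. Boston: Birkhäuser, 2004

[4] Chow, P.-L., Ibragimov, I.A., Khasminskii, R.Z.: Statistical approach to some ill-posed problems for linear partial differential equations. Probab. Theory Relat. Fields **113**, 421–441 (1999)

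[5] Doumèche, N.: Minimax rates for imperfect physics-informed regression. arXiv:2610.29532

[6] Glimm, J.: Solutions in the large for nonlinear hyperbolic systems of equations. Comm. Pure Appl. Math. **18**, 697–715 (1965)

[7] de Haan, L.: A spectral representation for max-stable processes. Ann. Probab. **12**, 1194–1204 (1984)

[8] Gugushvili, S., Klaassen, C.A.J.: $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. Bernoulli **18**, 1061–1098 (2012)

[9] Lin, F.-C., Ritzwoller, M.H., Snieder, R.: Eikonal tomography: surface wave tomography by phase front tracking across a regional broad-band seismic array. Geophys. J. Int. **177**, 1091–1110 (2009)

[10] Mather, J.N.: Action minimizing invariant measures for positive definite Lagrangian systems. Math. Z. **207**, 169–207 (1991)

[11] Messenger, D.A., Bortz, D.M.: Asymptotic consistency of the WSINDy algorithm in the limit of continuum data. arXiv:2211.16000

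[12] Molchanov, S.A., Surgailis, D., Woyczynski, W.A.: Hyperbolic asymptotics in Burgers' turbulence and extremal processes. Comm. Math. Phys. **168**, 209–226 (1995)

[13] Nickl, R., van de Geer, S., Wang, S.: Convergence rates for penalised least squares estimators in PDE-constrained regression problems. arXiv:1809.08818

[14] Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A.: Semiparametric minimax rates. Electron. J. Stat. **3**, 1305–1321 (2009)

[15] Tarikere, A., Zhou, H.: Stability and statistical inversion of travel time tomography. Preprint, University of California, Santa Barbara

[16] van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. New York: Springer, 1996

[17] Xun, X., Cao, J., Mallick, B., Maity, A., Carroll, R.J.: Parameter estimation of partial differential equation models. J. Amer. Statist. Assoc. **108**, 1009–1020 (2013)
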